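\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Pp}{\mathcal P}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Optimal transport maps from a source with a single blow-up point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Letrouit showed that optimal transport maps can fail to depend in a H\"older way on the target measure when the source density blows up like $r^{-d}(\log r)^{-2}$ at two points of $\R^d$. We ask whether one point is enough.

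We first prove that it is not: if either singularity is removed from his example, H\"older stability holds, in every dimension. For an interior point we obtain one exponent for a class of radial profiles in which the mass of small balls can decay arbitrarily slowly. We then show that the stability is fragile. Multiplying the one-point density by a continuous function arbitrarily close to $1$ can destroy every H\"older estimate, through a mechanism that involves a large number of scales.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Main results.}
Let $d\geq2$, and let $B_r\subset\R^d$ be the open ball of radius $r$ centered at $0$. Fix an absolutely continuous probability measure $\rho$ with compact support. For a probability measure $\mu\in\Pp(\Y)$ on a compact set $\Y$, let $T_\mu$ be the optimal transport map from $\rho$ to $\mu$ for the quadratic cost \cite{Br}. We call $\rho$ \emph{H\"older stable} if for every compact $\Y$ there are $C,\alpha>0$ and $p\geq1$ such that
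\begin{equation}\label{e:stab}
\forall\mu,\nu\in\Pp(\Y),\qquad \|T_\mu-T_\nu\|_{L^2(\rho)}\leq CW_p(\mu,\nu)^\alpha .
\end{equation}

Letrouit \cite[Theorem 1.1]{L} found the first source that is not H\"older stable. Its density on $B_1$ is proportional to $f_0(\dist(x,\{A,-A\}))$, where $|A|=1$ and
\[
f_0(r)=r^{-d}\min\bigl(1,(\log r)^{-2}\bigr).
\]
The instability is attributed in \cite{L} to the speed of the blow-up. However, the proof also uses that there are \emph{two} singular points, which exchange mass between the two atoms of a target. Is the second point needed? Our first result says that it is.

\begin{theorem}\label{t:one}
Let $|A|\leq1$, and let $\rho_A$ be the probability density on $B_1$ proportional to $f_0(|x-A|)$. For every compact $\Y$ there is $C>0$ such that
\[
\forall\mu,\nu\in\Pp(\Y),\qquad \|T_\mu-T_\nu\|_{L^2(\rho_A)}\leq CW_1(\mu,\nu)^{1/20}.
\]
\end{theorem}

At an interior point, much stronger concentration is allowed, and the exponent does not degenerate. Call a measurable $f:(0,2]\to(0,\infty)$ \emph{admissible} if it is bounded outside each neighborhood of $0$, and if for small $r$
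\[
f(r)=r^{-d}m(\log r),\qquad\text{with $m$ smooth, and $m$, $(m'/m)^2$ integrable near $-\infty$.}
\]

\begin{theorem}\label{t:all}
Let $|A|<1$, let $f$ be admissible, and let $\rho$ be the probability density on $B_1$ proportional to $f(|x-A|)$. For every compact $\Y$ there is $C>0$ such that
\[
\forall\mu,\nu\in\Pp(\Y),\qquad \|T_\mu-T_\nu\|_{L^2(\rho)}\leq CW_1(\mu,\nu)^{1/48}.
\]
\end{theorem}

For example, take $m(\tau)=\sum_{j\geq1}2^{-j}L_j(L_j+|\tau|)^{-2}$ with any $L_j\geq1$. Then $|m'/m|\leq2/|\tau|$, and $\rho(A+B_r)\geq c2^{-j}$ when $|\log r|\leq L_j$. Thus the mass that a H\"older stable source gives to small balls can tend to $0$ \emph{arbitrarily slowly}.

One might now expect stability for all densities comparable to $\rho_A$. This is false, even for the closest ones.

\begin{theorem}\label{t:fragile}
Let $|A|\leq1$ and $\eta\in(0,1)$. There is a continuous $q:\overline B_1\to[1-\eta,1+\eta]$ such that $q\rho_A$ is a probability density with the following property. For every closed ball $\Y$ of positive radius, there are $c>0$ and finitely supported $\mu_j\neq\nu_j\in\Pp(\Y)$ with $W_1(\mu_j,\nu_j)\to0$, whose optimal maps from $q\rho_A$ satisfy
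\[
\|T_{\mu_j}-T_{\nu_j}\|_{L^2(q\rho_A)}\geq c\,|\log W_1(\mu_j,\nu_j)|^{-12}.
\]
In particular \eqref{e:stab} fails for all $C,\alpha>0$ and $p\geq1$.
\end{theorem}

The last assertion follows from $W_p^p\leq(\operatorname{diam}\Y)^{p-1}W_1$. By Theorems \ref{t:one} and \ref{t:fragile}, H\"older stability cannot be characterized by any condition that is invariant under multiplication of the density by a function bounded above and below. This excludes integrability conditions, bounds up to constants on the mass of balls or of neighborhoods of hypersurfaces, and Poincar\'e inequalities.

\subsection{Previous works.}
The study of \eqref{e:stab} goes back to Gigli \cite{G}, Berman \cite{Be}, and Delalande and M\'erigot \cite{DM}. Letrouit and M\'erigot \cite{LM} treated John domains and some polynomial singularities, including the density $c|x|^{1-d}$. M\'erigot \cite{M} then obtained the bound $CW_1^{1/4}$ for all bounded densities, and Wang and Wang \cite{WW} allowed an $L^p$ weight, $p>1$, on a density of bounded variation. The closest result to Theorems \ref{t:one} and \ref{t:all} is due to Ford.

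\begin{theorem}[{\cite[Theorem 4.6]{F}}]
Suppose that $\rho$ has compact support and that $\rho(x+B_r)\leq Mr^{d-1+\theta}$ for all $x$ and $r$, with $\theta\in(0,1]$. Then \eqref{e:stab} holds with $p=1$ and $\alpha=\frac{\theta}{2(1+\theta)}$.
\end{theorem}

All these hypotheses force the mass of small balls to decay polynomially, so none of them covers $\rho_A$. Moreover, the arguments of \cite{M,WW,F} bound the distance to $T_\mu$ by a power of a duality gap, and such a bound fails here (Remark \ref{r:gap}). We borrow their method only away from the singularity, in Lemma \ref{l:loc}.

Near the singularity we linearize the Monge--Amp\`ere equation along a path of smooth targets. Letrouit and Manole \cite{LMa} combined this strategy with a generalized Bochner formula to obtain sharp bounds for log-concave sources. Our sources are far from log-concave. The new ingredient is Lemma \ref{l:rellich}, which couples a formula of Bochner type with the classical Rellich multiplier $x\cdot\nabla$. The picture behind Theorems \ref{t:all} and \ref{t:fragile} is suggested by the Gauss mass transport of Bogachev and Kolesnikov \cite{BK}, although we use none of their results.

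\section{Proof of Theorem \ref{t:one}}\label{s:one}

In this section and the next, we translate the source so that $A=0$ and rescale the targets so that $\Y=\overline B_1$. We use two known facts.

\begin{itemize}
\item[(F1)] If $Z$ is a continuous vector field, then $\int Z\cdot T_\mu\dd\rho$ is continuous under weak convergence of $(\rho,\mu)$, among measures supported in a fixed ball with $\rho$ absolutely continuous. This follows from \cite[Theorem 5.20]{V} and the uniqueness of the optimal plan.
\item[(F2)] Let $\Omega$ be smooth, bounded and uniformly convex. Let $\rho$ and $\mu$ be smooth positive probability densities on $\overline\Omega$ and $\overline B_2$. Then $T_\mu=\nabla\phi$ is a smooth diffeomorphism from $\overline\Omega$ onto $\overline B_2$ \cite{C,U}. If one of the two densities depends smoothly on a parameter $t$, then $(t,x)\mapsto\nabla\phi_t(x)$ is $C^1$, and its $t$-derivative is a gradient $\nabla\dot\phi$. This is \cite[Theorem 1.1]{GS}, applied to the inverse maps when the source varies.
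\end{itemize}

Also, if $\phi:\R^d\to\R$ is convex and $1$-Lipschitz, $|e|=1$ and $b,r>0$, then
\begin{equation}\label{e:bv}
\int_{B_r}\bigl(\partial_e\phi(x+be)-\partial_e\phi(x)\bigr)\dd x\leq Cbr^{d-1}.
\end{equation}
Indeed, the integrand is nonnegative and has integral at most $2b$ on each line parallel to $e$.

\subsection{Localization.}

\begin{lemma}\label{l:loc}
Let $\rho$ be as in Theorem \ref{t:one} or \ref{t:all}, let $r_0>0$, and let $\rho'$ be the normalized restriction of $\rho$ to $B_{r_0}$. Then
\[
\int_{|x|\geq r_0}|T_\mu-T_\nu|\dd\rho+W_1\bigl((T_\mu)_\#\rho',(T_\nu)_\#\rho'\bigr)\leq CW_1(\mu,\nu)^{1/2}.
\]
\end{lemma}

\begin{proof}
Write $T_\mu=\nabla\phi$, where $\phi(x)=\max_{|y|\leq1}(x\cdot y-\phi^*(y))$ for $x\in\R^d$ and $\phi^*$ is $2$-Lipschitz on $\overline B_1$. Write $T_\nu=\nabla\psi$ in the same way. The gap $\Gamma=\phi+\phi^*(\nabla\psi)-x\cdot\nabla\psi$ is nonnegative. Adding the gap with $\phi$ and $\psi$ exchanged gives
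\[
\int\Gamma\dd\rho\leq\int(\phi^*-\psi^*)\dd(\nu-\mu)\leq4W_1(\mu,\nu).
\]
Since $\phi(x+be)\geq\phi(x)+be\cdot\nabla\psi(x)-\Gamma(x)$, we have
\[
e\cdot(\nabla\psi-\nabla\phi)(x)\leq\Gamma(x)/b+\partial_e\phi(x+be)-\partial_e\phi(x).
\]
Take $e=\pm e_1,\dots,\pm e_d$ and $b=W_1(\mu,\nu)^{1/2}$. As $\rho$ is bounded outside $B_{r_0}$, \eqref{e:bv} bounds the first term of the lemma. For $1$-Lipschitz $\zeta$, the integral $\int_{B_{r_0}}(\zeta(T_\mu)-\zeta(T_\nu))\dd\rho$ is at most this first term plus $W_1(\mu,\nu)$. This bounds the second term.
\end{proof}

We choose $r_0$ small and dilate $B_{r_0}$ to $B_1$. After changing notation, the source is
\begin{equation}\label{e:source}
\rho=c_\Omega|x|^{-d}m(\log|x|)\mathbf 1_\Omega,\qquad
\int_{-\infty}^0m=1,\qquad \|\beta\|_{L^2(-\infty,0)}\leq\frac1{10},\qquad\beta=\frac{m'}m.
\end{equation}
Here $m$ is smooth and positive on $(-\infty,0]$, and $\Omega\subset B_1$ is open and convex with $0\in\overline\Omega$. For Theorem \ref{t:all} we may assume in addition that $\Omega=B_1$ and $\|\beta\|_{L^2}\leq1/20$.

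Let $\phi,\psi$ be convex and $1$-Lipschitz on $\R^d$, vanishing at $0$. Set $h=\phi-\psi$ and $w=W_1((\nabla\phi)_\#\rho,(\nabla\psi)_\#\rho)$. By Lemma \ref{l:loc}, it suffices to prove, for small $w>0$,
\begin{equation}\label{e:goal}
\|\nabla h\|_{L^2(\rho)}^2\leq Cw^{1/5}\quad\text{for Theorem \ref{t:one}},\qquad
\|\nabla h\|_{L^2(\rho)}^2\leq Cw^{1/12}\quad\text{for Theorem \ref{t:all}}.
\end{equation}

By Cauchy--Schwarz, $|\log m(\tau)-\log m(\tau')|\leq|\tau-\tau'|^{1/2}/10$. Together with $\int m=1$, this gives
\begin{equation}\label{e:slow}
m\leq2,\qquad \sum_{j\geq0}\ \sup_{2^{-j-1}\leq r\leq2^{-j}}m(\log r)\leq C,\qquad \lim_{r\to0}\frac r{m(\log r)}=0 .
\end{equation}
In the next two subsections, the constants depend only on $d$ and $c_\Omega$, and not on $m$.

\subsection{A weighted energy estimate.}
In this subsection $\Omega$ is a smooth convex domain with $0\in\Omega\subset B_1$, and $\phi$ is any smooth function on $\overline\Omega$ with $H=D^2\phi>0$ and $|\nabla\phi|\leq2$. Put
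\[
u=x\cdot\nabla\phi-\phi+\phi(0).
\]
Then $\nabla u=Hx$ and $0\leq u\leq4|x|$. On each ray from the origin, $u/r^2$ is the derivative of $(\phi-\phi(0))/r$. Hence
\begin{equation}\label{e:u}
\int_\Omega u\,|x|^{-d-1}\dd x\leq C .
\end{equation}

\begin{lemma}\label{l:rellich}
Let $g$ and $p=e^P$ be smooth on $\overline\Omega$. Assume that $\xi=H^{-1}\nabla g$ is tangent to $\partial\Omega$, and set $E=H\xi\cdot\xi$. Then
\begin{equation}\label{e:rellich}
\int_\Omega\bigl(p-\dv(px)\bigr)E\dd x\leq\int_\Omega up\Bigl[D^2P(\xi,\xi)+(\dv\xi+\xi\cdot\nabla P)^2-\frac{(\dv\xi)^2}d\Bigr]\dd x .
\end{equation}
\end{lemma}

\begin{proof}
Differentiating $H\xi=\nabla g$ gives $H\,D\xi=D^2g-D^3\phi(\xi,\cdot,\cdot)$, which is symmetric. So $D\xi$ has real eigenvalues, and $\tr((D\xi)^2)\geq(\dv\xi)^2/d$. Write $X=(D\xi)\xi$. Using $\xi\cdot\nabla u=x\cdot\nabla g$, we find
\begin{align*}
x\cdot\nabla E&=2D^2g(x,\xi)-D^3\phi(x,\xi,\xi),\\
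X\cdot\nabla u&=D^2g(x,\xi)-D^3\phi(x,\xi,\xi),\\
\xi\cdot\nabla(\xi\cdot\nabla u)&=E+D^2g(x,\xi).
\end{align*}
Therefore $E+x\cdot\nabla E=X\cdot\nabla u+\xi\cdot\nabla(\xi\cdot\nabla u)$. Multiply by $p$ and integrate by parts, twice in the last term. With $n$ the outer normal, we get
\[
\int_\Omega(p-\dv(px))E+\int_{\partial\Omega}pE\,x\cdot n
=\int_\Omega u\bigl[\dv(\xi\dv(p\xi))-\dv(pX)\bigr]+\int_{\partial\Omega}up\,X\cdot n .
\]
By convexity, $x\cdot n\geq0$ and $X\cdot n=-\xi\cdot(Dn)\xi\leq0$ on $\partial\Omega$. So both boundary terms can be dropped, at the price of an inequality. Finally, the last bracket equals
\[
p\bigl[D^2P(\xi,\xi)+(\dv\xi+\xi\cdot\nabla P)^2-\tr((D\xi)^2)\bigr].\qedhere
\]
\end{proof}

Fix a smooth radial convex function $R_1\geq1/2$ on $\R^d$, equal to $|x|$ outside $B_1$, and let $R(x)=\eta R_1(x/\eta)$. The \emph{regularization at radius $\eta$} of \eqref{e:source} is the probability density on $\Omega$ proportional to $R^{-d}m(\log R)$. By \eqref{e:slow} it converges in $L^1$ to \eqref{e:source} as $\eta\to0$, and its normalizing constant converges to $c_\Omega$. We always take $\eta$ so small that this constant is within a factor $2$ of $c_\Omega$.

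For $\delta\leq1/2$, a \emph{$(\delta,K)$-field} is a Lipschitz vector field $Z$ with compact support in $\Omega\setminus\overline B_\delta$ such that $|Z|+|x||DZ|\leq K$.

\begin{proposition}\label{p:energy}
Let $\rho$ be regularized at a radius $\eta\leq\delta$ with $\eta/m(\log\eta)\leq\delta$, and let $Z$ be a smooth $(\delta,K)$-field. Let $g$ solve the Neumann problem $\dv(\rho\xi)=\dv(\rho Z)$, $\xi\cdot n=0$, where $\xi=H^{-1}\nabla g$. Then
\begin{equation}\label{e:energy}
\int(|x|+\delta)E\dd\rho+\int_{|x|>\eta}u\,\frac{(x\cdot\xi)^2}{|x|^3}\dd\rho\leq CK^2 .
\end{equation}
\end{proposition}

\begin{proof}
The solution $g$ exists, is smooth, and satisfies
\begin{equation}\label{e:weak}
\int(Z-\xi)\cdot\nabla v\dd\rho=0\qquad\text{for all }v\in C^1(\overline\Omega).
\end{equation}
Take $v=g$ and use Cauchy--Schwarz. Since $\int_{\Omega\cap B_r}\Delta\phi\dd x\leq Cr^{d-1}$ and $\rho\leq C|x|^{-d}$, summing over dyadic shells gives
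\begin{equation}\label{e:crude}
\int E\dd\rho\leq\int HZ\cdot Z\dd\rho\leq K^2\int_{|x|>\delta}\Delta\phi\dd\rho\leq\frac{CK^2}\delta .
\end{equation}

We now choose the weight in Lemma \ref{l:rellich}. For $\tau\leq0$, let
\[
\gamma(\tau)=\int_{-\infty}^\tau e^{(\sigma-\tau)/2}\Bigl(4\beta^2+\frac m{100}\Bigr)(\sigma)\dd\sigma,\qquad
\kappa(\tau)=\exp\Bigl(-\int_{-\infty}^\tau\gamma\Bigr).
\]
By \eqref{e:source} and the slow variation of $m$, we have $m/200\leq\gamma\leq1/20$ and $1/2\leq\kappa\leq1$. Moreover
\begin{equation}\label{e:riccati}
\gamma+\gamma'=\frac\gamma2+4\beta^2+\frac m{100}\geq2(\beta+\gamma)^2+\frac m{100}.
\end{equation}
Take $p=\kappa(\log R)R^{1-d}$. Below, $m,\beta,\gamma$ are evaluated at $\log R$. Set
\[
F=\dv(\rho Z)/\rho,\qquad z=\xi\cdot\nabla R/R,\qquad k=F-\beta z .
\]
Then $\dv\xi=dz+k$ and $\xi\cdot\nabla P=-(d-1+\gamma)z$. Since $R$ is convex and $P$ is a decreasing function of $R$, we also have $D^2P(\xi,\xi)\leq(d-1+\gamma-\gamma')z^2$. The bracket in \eqref{e:rellich} is therefore at most
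\begin{align*}
&(d-1+\gamma-\gamma')z^2+(z+k-\gamma z)^2-dz^2-2zk\\
&\qquad=-(\gamma+\gamma')z^2+\bigl(F-(\beta+\gamma)z\bigr)^2\ \leq\ 2F^2-\frac m{100}z^2,
\end{align*}
by \eqref{e:riccati}.

On the left-hand side of \eqref{e:rellich},
\[
p-\dv(px)=p\Bigl((d-1+\gamma)\frac{x\cdot\nabla R}R-(d-1)\Bigr).
\]
Outside $B_\eta$ this equals $\gamma p\geq c|x|\rho$. In $B_\eta$ it is at least $-(d-1)p\geq-C\delta\rho$, by the choice of $\eta$. Thus the left-hand side of \eqref{e:energy} is at most
\[
C\delta\int E\dd\rho+C\int upF^2\dd x .
\]
The first term is bounded by \eqref{e:crude}. The function $F$ vanishes in $B_\delta$, and $|F|\leq CK(1+|\beta|)/|x|$. So the second term is at most $CK^2\int_{|x|>\delta}(1+\beta^2)u|x|^{-d-1}\dd x$. This is at most $CK^2$, by \eqref{e:u}, $u\leq4|x|$ and $\int\beta^2\leq1$.
\end{proof}

\subsection{Moving the target.}

\begin{proposition}\label{p:target}
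Let $\rho$ be as in \eqref{e:source} and let $Z$ be a $(\delta,K)$-field. For all $\mu,\nu\in\Pp(\overline B_1)$,
\[
\Bigl|\int Z\cdot(T_\mu-T_\nu)\dd\rho\Bigr|\leq CK\,|\log\delta|^{1/2}\,W_1(\mu,\nu)^{1/2}.
\]
\end{proposition}

\begin{proof}
We may assume that $Z$ is smooth. By (F1), we may replace $\Omega$ by a nearby smooth uniformly convex subdomain of $B_1$ containing $0$ and the support of $Z$, and regularize $\rho$ at a radius allowed by Proposition \ref{p:energy}. By (F1) again, we may assume that $\mu$ and $\nu$ have disjoint finite supports.

Let $(Y,Y')$ be an optimal coupling for $W_1(\mu,\nu)$. Let $\zeta$ be an independent random vector with a fixed density in $C_c^\infty(B_1)$. For $0<t<1$, set
\[
Y_t=(1-t)Y+tY'+t(1-t)|Y-Y'|\,\zeta .
\]
Then $|Y_t|\leq3/2$ and $|\dot Y_t|\leq2|Y-Y'|$. Let $\mu_t$ be the mixture of the law of $Y_t$ and of the uniform law on $B_2$, with weights $1-\varepsilon$ and $\varepsilon$. Then (F2) applies to $T_{\mu_t}=\nabla\phi_t$.

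Fix $t$, and let $g,\xi$ be given by Proposition \ref{p:energy} for $\phi_t$. Let $S=(\nabla\phi_t)^{-1}$ and $G=g\circ S$, so that $\nabla G=\xi\circ S$. Differentiate $\int G(\nabla\phi_{t'})\dd\rho=\int G\dd\mu_{t'}$ at $t'=t$ and use \eqref{e:weak}:
\[
\frac{\mathrm d}{\mathrm dt}\int Z\cdot\nabla\phi_t\dd\rho=\int\xi\cdot\nabla\dot\phi\dd\rho=(1-\varepsilon)\,\mathbb E\bigl[\xi(S(Y_t))\cdot\dot Y_t\bigr].
\]
Since $DS=H^{-1}\circ S$, Cauchy--Schwarz and \eqref{e:energy} bound the square of this quantity by
\begin{equation}\label{e:cs}
CK^2\,\mathbb E\Bigl[|Y-Y'|^2\,\frac{\tr DS}{|S|+\delta}(Y_t)\Bigr].
\end{equation}

The $C^1$ field $\Theta(x)=\log(1+|x|/\delta)\,x/|x|$ is bounded by $C|\log\delta|$ on $B_1$. Its differential is symmetric, with eigenvalues at least $(|x|+\delta)^{-1}$. Hence
\[
\frac{\tr DS}{|S|+\delta}\leq\dv(\Theta\circ S).
\]
Conditionally on $(Y,Y')$, the density of $Y_t$ has a gradient of $L^1$ norm $C/(t(1-t)|Y-Y'|)$. An integration by parts therefore bounds \eqref{e:cs} by
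\[
\frac{CK^2|\log\delta|\,W_1(\mu,\nu)}{t(1-t)} .
\]
The square root is integrable on $(0,1)$. We integrate over $[\varepsilon,1-\varepsilon]$ and let $\varepsilon\to0$, using (F1).
\end{proof}

\subsection{End of the proof of Theorem \ref{t:one}.}
For small $\ell>0$, define a vector field $D_\ell$ by
\[
D_\ell(x)\cdot e_i=\frac{h(x+\ell|x|e_i)-h(x)}{\ell|x|}.
\]
It satisfies $|D_\ell|\leq C$ and $|x||\nabla D_\ell|\leq C/\ell$. On $B_r$, the corresponding difference quotient of $\phi$ lies between $\partial_i\phi(x)$ and $\partial_i\phi(x+\ell re_i)$, and likewise for $\psi$. Applying \eqref{e:bv} on each dyadic shell and summing with \eqref{e:slow}, we obtain
\begin{equation}\label{e:Dl}
\int|D_\ell-\nabla h|\dd\rho\leq C\ell .
\end{equation}

Let $\chi_0(a)=\min(1,(a-2)_+)$ and, in $\Omega$,
\[
Z(x)=\chi_0\Bigl(\frac{|x|}\delta\Bigr)\,\chi_0\Bigl(\frac{\dist(x,\partial\Omega)}{\ell|x|}\Bigr)D_\ell(x).
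\]
This is a $(\delta,C/\ell)$-field. By convexity, the points of $\Omega\cap B_r$ within distance $3\ell r$ of $\partial\Omega$ have volume at most $C\ell r^d$. Summing over shells again gives $\int|Z-\nabla h|\dd\rho\leq C\ell+C\rho(B_{3\delta})$. For the profile $f_0$ we have $\rho(B_{3\delta})\leq C/|\log\delta|$. So Proposition \ref{p:target} yields
\[
\|\nabla h\|^2_{L^2(\rho)}\leq2\int|Z-\nabla h|\dd\rho+\int Z\cdot\nabla h\dd\rho
\leq C\Bigl(\ell+\frac1{|\log\delta|}+\frac{(w|\log\delta|)^{1/2}}\ell\Bigr).
\]
The choice $\ell=1/|\log\delta|=w^{1/5}$ proves the first bound in \eqref{e:goal}. \qed

\begin{remark}\label{r:gap}
Almost optimal maps from $\rho_A$ need not be polynomially close to the optimal one. Take $A=0$ and $\mu=\frac12(\delta_{e_1}+\delta_{-e_1})$, and change the sign of $T_\mu$ on $B_r$. The new map still transports $\rho_0$ to $\mu$, and its excess cost is at most $4r$. Its squared $L^2$ distance to $T_\mu$ is of order $1/|\log r|$.
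\end{remark}

\begin{remark}
H\"older stable sources do not form a convex set. For $|A|=1$, the density $\frac12(\rho_A+\rho_{-A})$ is even and bounded below by a multiple of Letrouit's density. These are the only properties used in the proof of \cite[Theorem 1.1]{L}.
\end{remark}

\section{Proof of Theorem \ref{t:all}}

Proposition \ref{p:target} loses a power of the number $|\log\delta|$ of scales, which may now be arbitrarily large. We therefore first compress the source radially into a controlled number of scales. The second term in \eqref{e:energy} shows that this has little effect on the maps.

\subsection{Compressing the source.}
Recall that $\Omega=B_1$ and $\|\beta\|_{L^2}\leq1/20$. In the coordinates $s=\rho(B_{|x|})$ and $\theta=x/|x|$, the measure $\rho$ is uniform on $(0,1)\times\mathbb S^{d-1}$. We view $m$ as a function of $s$. Since $\mathrm ds=m\dd\tau$,
\[
\|\beta\|_{L^2(\mathrm d\tau)}=2\|\partial_s\sqrt m\|_{L^2(\mathrm ds)} .
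\]

Fix a small $\ell>0$. Let $\chi:[0,1]\to[0,1]$ be smooth, equal to $0$ on $[0,\ell/2]$ and to $1$ on $[\ell,1]$, with $|\chi'|\leq4/\ell$. For $0\leq t\leq\ell^3$, define
\[
m_t=(\sqrt m+t\chi)^2,\qquad r_t(s)=\exp\Bigl(-\int_s^1\frac{\mathrm ds'}{m_t(s')}\Bigr),\qquad \Phi_t(x)=r_t(s)\theta .
\]
Then $\Phi_t$ is a smooth family of diffeomorphisms of $\overline B_1$, with $\Phi_0=\mathrm{Id}$, and $\Phi_t$ is a dilation on $\{s\leq\ell/2\}$. The measure $\rho_t=(\Phi_t)_\#\rho$ has the form \eqref{e:source}, with profile $m_t$ and the same $c_\Omega$, because
\[
2\|\partial_s\sqrt{m_t}\|_{L^2}\leq\tfrac1{20}+8t\ell^{-1/2}\leq\tfrac1{10}.
\]

We next choose a test field. For fixed $\theta$, the field $D_\ell$ has total variation at most $C/\ell$ in $s$. Indeed, for each $v$, the functions $r\mapsto\phi(rv)/r$ and $r\mapsto\psi(rv)/r$ are monotone and bounded by $|v|$. Average $D_\ell$ over $[s-\ell^2,s]$, cut it off at scale $\ell$ near $s=0$ and $s=1$, and mollify. With \eqref{e:Dl}, this gives a smooth field $Z$, compactly supported in $\{\ell<s<1\}$, such that
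\begin{equation}\label{e:Z}
|Z|\leq C,\qquad|\partial_sZ|+|\nabla_\theta Z|\leq C\ell^{-2},\qquad\int|Z-\nabla h|\dd\rho\leq C\ell .
\end{equation}
Since $m_t\leq2$, the field $Z_t=Z\circ\Phi_t^{-1}$ is a $(\delta,C\ell^{-2})$-field whenever $\delta\leq\min(r_t(\ell),1/2)$. Let $T^t_\mu$ be the optimal map from $\rho_t$ to $\mu$, and set
\[
Q_t(\mu)=\int Z_t\cdot T_\mu^t\dd\rho_t .
\]

\begin{lemma}\label{l:compress}
For all $\mu\in\Pp(\overline B_1)$ and $t\leq\ell^3$, we have $|Q_t(\mu)-Q_0(\mu)|\leq Ct\ell^{-2}$.
\end{lemma}

\begin{proof}
By (F1), we may take $\mu$ smooth and positive on $\overline B_2$, and regularize $\rho$ at a very small radius. As $\Phi_t$ is a dilation near $0$, it sends this measure to a regularization of $\rho_t$, which we still denote by $\rho_t$. If the initial radius is small enough, Proposition \ref{p:energy} applies to $\rho_t$, $Z_t$ and $T_\mu^t=\nabla\phi_t$ for all $t\leq\ell^3$. Let $u$ and $\xi$ be the corresponding objects at time $t$.

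The velocity field of $\Phi_t$ is $ax$, where
\[
a=\partial_t\log r_t=\int_s^12\chi\,m_t^{-3/2}\dd s',\qquad\nabla a=-\frac{2\chi}{\sqrt{m_t}}\frac x{|x|^2}.
\]
The time derivative of $\nabla\phi_t\circ\Phi_t$ is therefore $V\circ\Phi_t$, with
\[
V=\nabla\dot\phi+aHx=\nabla(\dot\phi+au)-u\nabla a .
\]
The target does not move, and $\xi=\nabla G\circ\nabla\phi_t$ as in Proposition \ref{p:target}. Hence $\int\xi\cdot V\dd\rho_t=0$. Using also \eqref{e:weak},
\[
\frac{\mathrm d}{\mathrm dt}Q_t(\mu)=\int(Z_t-\xi)\cdot V\dd\rho_t=\int u\,(\xi-Z_t)\cdot\nabla a\dd\rho_t .
\]
The integrand vanishes in the regularized region, where $\chi=0$. By Cauchy--Schwarz,
\[
\Bigl|\frac{\mathrm d}{\mathrm dt}Q_t(\mu)\Bigr|^2\leq C\Bigl(\int_{\chi>0}\Bigl(u\frac{(x\cdot\xi)^2}{|x|^3}+\frac u{|x|}\Bigr)\dd\rho_t\Bigr)\Bigl(\int_{\chi>0}\frac u{|x|m_t}\dd\rho_t\Bigr).
\]
The first factor is at most $C\ell^{-4}$, by \eqref{e:energy} and $u\leq4|x|$. The second is at most $C$, by \eqref{e:u}.
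\end{proof}

\subsection{End of the proof of Theorem \ref{t:all}.}
At time $t=\ell^3$ we have $m_t\geq\ell^6$ on $[\ell,1]$, so $r_t(\ell)\geq\delta:=\exp(-\ell^{-6})$. Apply Proposition \ref{p:target} to $\rho_t$ and $Z_t$, with the targets $(\nabla\phi)_\#\rho$ and $(\nabla\psi)_\#\rho$. Then apply Lemma \ref{l:compress} to each target. With \eqref{e:Z}, we get
\[
\|\nabla h\|_{L^2(\rho)}^2\leq C\ell+\int Z\cdot\nabla h\dd\rho\leq C\ell+C\ell^{-5}w^{1/2}.
\]
The choice $\ell=w^{1/12}$ proves the second bound in \eqref{e:goal}. \qed

\section{Proof of Theorem \ref{t:fragile}}

\subsection{Idea of the construction.}
When the source is spread over many scales, its outer shells take the most exposed points of the target, and the inner shells share what remains. Our targets consist of rows of atoms, used one after the other by smaller and smaller shells. The first and last rows are exponentially narrow, while the middle row has width of order $1$.

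An imbalance of mass between the two halves of the first row is almost invisible to $W_1$. It is passed from row to row like the law of a random walk, which would normally mix the two halves before the rows become wide. A slight change of the density biases this walk and preserves the imbalance. The result is an almost symmetric target whose optimal map is far from symmetric. We then compare this target with its mirror image.

\subsection{The construction.}
Choose orthonormal coordinates in which $A=0$ and the center of the ball lies on the nonnegative $x_2$-axis. Then $\rho=\rho_A$ is invariant under the reflection $\Sigma:x_1\mapsto-x_1$. In the wedge $|x_1|\leq x_2$, set $\theta=x_1/x_2$ and $\tau=\log x_2$. The image of $\rho$ in the variables $(\theta,\tau)$ has a density $\hat\rho$ with
\begin{equation}\label{e:hat}
\hat\rho\leq\frac C{1+\tau^2},\qquad\hat\rho=\frac{c_*+o(1)}{(1+\theta^2)\tau^2}\quad\text{as }\tau\to-\infty,\text{ uniformly in }|\theta|\leq1,
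\end{equation}
for some $c_*>0$. For $d=2$ this is immediate. For $d\geq3$, write $x=e^\tau(\theta,1,v)$ and integrate in $v\in\R^{d-2}$. Dominated convergence applies because $\min(1,(\tau+a)^{-2})\leq C(1+a^2)/(1+\tau^2)$.

Let $N$ be a large power of $2$, and let $n=2N^3$ and $\varepsilon=e^{-\sqrt N}$. From now on, $O(\cdot)$, $o(\cdot)$ and $\asymp$ refer to $N\to\infty$ and are uniform in all indices. For $0\leq k\leq n$, set
\[
\lambda_k=e^{-|k-N^3|/N^2},\qquad b_k=\frac5{N^2}\sum_{l<k}\lambda_l,\qquad U_k=N^{-k}e^{-N^4}.
\]
An \emph{atom} is a pair $\alpha=(k,i)$ with $|i|\leq N$ and $i\equiv k \pmod 2$. We call $k$ its row and $i$ its column. With $\theta_i=i/N$, its position is
\[
y_{k,i}=(2\lambda_k\theta_i,\,-\lambda_k\theta_i^2-b_k,\,0,\dots,0)\in B_{20}.
\]
Define
\[
t_i=\begin{cases}N^{-1}e^{-4\sqrt N|\theta_i-1/2|}&\text{if }|\theta_i-\frac12|\leq\frac14,\\0&\text{otherwise,}\end{cases}
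\qquad
\pi_{k,i}=\begin{cases}t_iU_k&\text{if }k<n,\\0&\text{if }k=n,\end{cases}
\]
and consider the convex functions
\[
\phi(x)=\max_{(k,i)}\,(x\cdot y_{k,i}-U_k),\qquad\psi(x)=\max_{(k,i)}\,(x\cdot y_{k,i}-U_k-\pi_{k,i}).
\]

A column $i$ is \emph{regular} if $|\theta_i-\frac12|\leq\frac14-\frac2N$. In that case $t_j=(1+o(1))t_i$ for $|j-i|\leq2$. If $i$ is within distance $2$ of a non-regular column, then $t_i=O(\varepsilon)$.

For $\alpha\neq\alpha'$, let $P(\alpha,\alpha')$ be the set where the maximum defining $\phi$ is attained at $\alpha$, and that defining $\psi$ at $\alpha'$. We call $F(\alpha,\alpha')=\rho(P(\alpha,\alpha'))$ the \emph{transfer} from $\alpha$ to $\alpha'$. It vanishes if $\pi_\alpha=0$.

\subsection{Preliminary computations.}
Set $J_i=c_*t_i/((1+\theta_i^2)N^9)$.

\begin{lemma}\label{l:transfer}
Let $\alpha=(k,i)$ with $\pi_\alpha>0$. Then $F(\alpha,\alpha')=0$ unless $\alpha'$ is one of the neighbors $(k\pm1,i\pm1)$, $(k,i\pm2)$, and in all cases $F(\alpha,\alpha')=O(J_i)$. If $i$ is regular, then
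\[
F(\alpha,(k+1,i\pm1))=(1+o(1))J_i,\quad F(\alpha,(k,i\pm2))=o(J_i),\quad F(\alpha,(k-1,i\pm1))=0 .
\]
Up to null sets, $P(\alpha,\alpha')\subset\{0<x_1<x_2\}$. Unless both atoms lie in row $0$, we also have $|\tau+N^4|<N^4/2$ on $P(\alpha,\alpha')$.
\end{lemma}

\begin{proof}
For $|\theta|\leq1$, let $d_l(\theta)\leq1/N$ be the distance from $\theta$ to the points $\theta_j$ of row $l$. In the wedge, the largest term of row $l$ in the definition of $\phi$ is
\[
V_l=x_2a_l(\theta)-U_l,\qquad a_l=\lambda_l(\theta^2-d_l^2)-b_l .
\]
Since $|\lambda_{l+1}-\lambda_l|\leq(1+o(1))\lambda_l/N^2$, we have $2\lambda_l/N^2\leq a_l-a_{l+1}\leq8\lambda_l/N^2$. Thus
\begin{equation}\label{e:rows}
V_l-V_{l+1}=(U_l-U_{l+1})\Bigl(\frac{x_2}{z_l(\theta)}-1\Bigr),\qquad z_l=\frac{U_l-U_{l+1}}{a_l-a_{l+1}}\asymp\frac{N^2U_l}{\lambda_l}.
\end{equation}
In particular $z_l/z_{l+1}\asymp N$ and $\log z_l=-(1+o(1))N^4$.

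Comparison with $(k,i\pm2)$ shows that $\alpha$ can be maximal for $\phi$ only where $\theta_{i-1}x_2\leq x_1\leq\theta_{i+1}x_2$. By \eqref{e:rows}, the cell of $\alpha$ is therefore
\[
\mathcal C=\{|\theta-\theta_i|\leq1/N,\ \ z_k(\theta)\leq x_2\leq z_{k-1}(\theta)\},\qquad z_{-1}=+\infty .
\]
On $\mathcal C$, the term of $\alpha'=(l,j)$ falls short of $\phi$ by
\[
\Delta_{\alpha'}=(V_k-V_l)+x_2\lambda_l\bigl((\theta-\theta_j)^2-d_l^2\bigr),
\]
a sum of two nonnegative quantities. Let $\mathcal S_{\alpha'}=\mathcal C\cap\{\Delta_{\alpha'}\leq\pi_\alpha-\pi_{\alpha'}\}$. Up to null sets,
\begin{equation}\label{e:PS}
\mathcal S_{\alpha'}\setminus\bigcup_{\alpha''\neq\alpha,\alpha'}\mathcal S_{\alpha''}\ \subset\ P(\alpha,\alpha')\ \subset\ \mathcal S_{\alpha'} .
\end{equation}

\emph{Non-neighbors.} If $|l-k|\geq2$, then $V_k-V_l\geq cU_k$ on $\mathcal C$, by \eqref{e:rows}. If $|l-k|\leq1$ and $\alpha'$ is not a neighbor, then $|\theta-\theta_j|\geq2/N$, and the second term of $\Delta_{\alpha'}$ is at least $cU_k$. As $\pi_\alpha\leq U_k/N$, the set $\mathcal S_{\alpha'}$ is empty in both cases.

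\emph{The case $\alpha'=(k+1,i\pm1)$.} Here $\pi_\alpha-\pi_{\alpha'}=(1+o(1))t_iU_k$. On the half of $\mathcal C$ where $\theta$ lies between $\theta_i$ and $\theta_{i\pm1}$, the second term of $\Delta_{\alpha'}$ vanishes. There $\mathcal S_{\alpha'}$ is given by
\[
0\leq\tau-\log z_k(\theta)\leq(1+o(1))t_i ,
\]
and it has mass $(1+o(1))J_i$ by \eqref{e:hat}. On the other half, the same bound on $\tau$ is necessary, and the second term is at least $cNU_k|\theta-\theta_i|$. This forces $|\theta-\theta_i|\leq Ct_i/N$, so the mass there is $o(J_i)$.

\emph{The case $\alpha'=(k,i\pm2)$.} Here $\Delta_{\alpha'}=4x_2\lambda_k|\theta-\theta_{i\pm1}|/N$. With $\tau_k=\log(N^2U_k/\lambda_k)$, the set $\mathcal S_{\alpha'}$ is contained in
\[
\{\tau\geq\tau_k-C,\quad|\theta-\theta_{i\pm1}|\leq N^{-1}(t_i-t_{i\pm2})_+\,e^{\tau_k-\tau}\}.
\]
By \eqref{e:hat} its mass is at most $CN^{-9}(t_i-t_{i\pm2})_+$. This is $O(J_i)$, and $o(J_i)$ if $i$ is regular.

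\emph{The case $\alpha'=(k-1,i\pm1)$.} If $t_{i\pm1}>0$, then $\pi_{\alpha'}>\pi_\alpha$ and $\mathcal S_{\alpha'}$ is empty. Otherwise \eqref{e:rows} gives $0\leq\log z_{k-1}(\theta)-\tau\leq Ct_i$ on $\mathcal S_{\alpha'}$, so its mass is $O(J_i)$.

The lemma follows from these estimates, \eqref{e:PS}, and the description of $\mathcal C$.
\end{proof}

\subsection{End of the proof of Theorem \ref{t:fragile}.}
We first balance the transfers. Call $(\alpha,\alpha')$ a \emph{regular edge} if $\alpha=(k,i)$ and $\alpha'=(k+1,j)$, with $|i-j|=1$ and both columns regular. Let $\alpha''=(k,2j-i)$ be the other neighbor of $\alpha'$ in row $k$, and set
\[
\widetilde F(\alpha,\alpha')=J_{\min(i,j)}+F(\alpha'',\alpha)-F(\alpha,\alpha'').
\]
The last two terms are omitted if the column of $\alpha''$ is not regular. By Lemma \ref{l:transfer}, $\widetilde F=(1+o(1))F$ on regular edges. On all other pairs, set $\widetilde F=F$.

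\smallskip
\emph{Claim: the restriction of the flow $\widetilde F$ to regular columns has equal inflow and outflow at every atom of rows $1,\dots,n-1$.}
\smallskip

Indeed, the terms $J_{\min(i,j)}$ are balanced, because $(k,i)$ receives from $(k-1,j)$ exactly what it sends to $(k+1,j)$. Each transfer $F(\alpha,\alpha'')$ within a row is added to the edge $(\alpha'',\alpha')$ and subtracted from the edge $(\alpha,\alpha')$. These three contributions form a circulation around the triangle $\alpha,\alpha'',\alpha'$. By Lemma \ref{l:transfer} there are no other transfers between regular columns, which proves the claim. The remaining transfers, which involve a non-regular column, add up to $O(nN\cdot\varepsilon N^{-9})=O(\varepsilon)$.

We now realize $\widetilde F$ by changing the density. For regular edges, the sets $P(\alpha,\alpha')$ are cylinders over convex polygons in the $(x_1,x_2)$-plane, with disjoint interiors. In the interior of each polygon, choose a compactly supported continuous function with values in $[0,1]$ whose $\rho$-integral is at least $F(\alpha,\alpha')/2$. A linear combination of these functions, extended evenly in $x_1$, gives a continuous $\Sigma$-invariant function $q_N$ such that
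\[
\|q_N\|_\infty=o(1),\qquad\int_{P(\alpha,\alpha')}(1+q_N)\dd\rho=\widetilde F(\alpha,\alpha')\quad\text{for all }\alpha\neq\alpha' .
\]
The support of $q_N$ lies in the slab $|\tau+N^4|<N^4/2$. These slabs are disjoint for distinct powers of $2$. Hence
\[
q=c_0\Bigl(1+\sum_{N=2^j,\ j\geq j_0}q_N\Bigr)
\]
is continuous and $\Sigma$-invariant. We choose $c_0$ so that $q\rho$ is a probability density, and $j_0$ so large that $|q-1|\leq\eta$.

Fix $N=2^j$ with $j\geq j_0$. By the last assertion of Lemma \ref{l:transfer}, the transfers for the source $q\rho$ equal $c_0\widetilde F$, except possibly between two atoms of row $0$. Define
\[
\bar\mu=(\nabla\phi)_\#(q\rho),\qquad\mu_j=(\nabla\psi)_\#(q\rho),\qquad\nu_j=\Sigma_\#\mu_j .
\]
By the claim, the part of $\mu_j-\bar\mu$ carried by rows $1,\dots,n-1$ has total variation $O(\varepsilon)$. If $\zeta$ is $1$-Lipschitz, then $|\zeta-\zeta\circ\Sigma|\leq4\lambda_k$ on row $k$, and $\lambda_0=\lambda_n=e^{-N}$. Since $\bar\mu$ is $\Sigma$-invariant,
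\[
\int\zeta\dd(\mu_j-\nu_j)=\int(\zeta-\zeta\circ\Sigma)\dd(\mu_j-\bar\mu)=O(\varepsilon).
\]
Thus $W_1(\mu_j,\nu_j)\leq Ce^{-\sqrt N}$.

On the other hand, $T_{\mu_j}=\nabla\psi$ and $T_{\nu_j}=\nabla(\psi\circ\Sigma)$. We have $\nabla\psi=\nabla\phi$ almost everywhere on $\{x_1<0\}$, and $\phi\circ\Sigma=\phi$. So $T_{\nu_j}=\nabla\phi$ on $\{x_1>0\}$. Consider the regular edge
\[
\alpha=(N^3,N/2),\qquad\alpha'=(N^3+1,N/2+1).
\]
The set $P(\alpha,\alpha')$ has mass at least $cN^{-10}$, and the first coordinates of $y_\alpha$ and $y_{\alpha'}$ differ by at least $1/N$. Therefore
\[
\|T_{\mu_j}-T_{\nu_j}\|_{L^2(q\rho)}\geq cN^{-6}\geq c'|\log W_1(\mu_j,\nu_j)|^{-12}.
\]
A fixed dilation and translation of the targets places them in $\Y$. \qed

\begin{remark}
We do not claim that the exponents $1/20$, $1/48$ and $12$ are optimal. We also do not know whether Theorem \ref{t:all} holds for $|A|=1$, or for every radially nonincreasing density.
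\end{remark}

\begin{thebibliography}{99}
\bibitem{Be} R. J. Berman, \emph{Convergence rates for discretized Monge--Amp\`ere equations and quantitative stability of optimal transport}, Found. Comput. Math. 21 (2021), 1099--1140.
\bibitem{BK} V. I. Bogachev and A. V. Kolesnikov, \emph{Mass transport generated by a flow of Gauss maps}, J. Funct. Anal. 256 (2009), 940--957.
\bibitem{Br} Y. Brenier, \emph{Polar factorization and monotone rearrangement of vector-valued functions}, Comm. Pure Appl. Math. 44 (1991), 375--417.
\bibitem{C} L. A. Caffarelli, \emph{Boundary regularity of maps with convex potentials II}, Ann. of Math. 144 (1996), 453--496.
\bibitem{DM} A. Delalande and Q. M\'erigot, \emph{Quantitative stability of optimal transport maps under variations of the target measure}, Duke Math. J. 172 (2023), 3321--3357.
\bibitem{F} W. Ford, \emph{Quantitative stability, coercivity and uniqueness of optimal transport plans}, arXiv:2609.35574.
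\bibitem{G} N. Gigli, \emph{On H\"older continuity-in-time of the optimal transport map towards measures along a curve}, Proc. Edinb. Math. Soc. 54 (2011), 401--409.
\bibitem{GS} A. Gonz\'alez-Sanz and S. Sheng, \emph{Linearization of Monge--Amp\`ere equations and statistical applications}, arXiv:2408.06534.
\bibitem{L} C. Letrouit, \emph{Unstable optimal transport maps}, C. R. Math. 364 (2026), 333--344. Numbering as in arXiv:2510.13265, October 2025.
\bibitem{LMa} C. Letrouit and T. Manole, \emph{Sharp stability of Brenier potentials and its link to Poincar\'e inequalities}, arXiv:2610.37659.
\bibitem{LM} C. Letrouit and Q. M\'erigot, \emph{Gluing methods for quantitative stability of optimal transport maps}, arXiv:2411.04908.
\bibitem{M} Q. M\'erigot, \emph{Sharp stability of Brenier maps via quantitative regularity of potentials}, preprint, 2026. See also \cite[Section 1.2]{F}.
\bibitem{U} J. Urbas, \emph{On the second boundary value problem for equations of Monge--Amp\`ere type}, J. Reine Angew. Math. 487 (1997), 115--124.
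\bibitem{V} C. Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.
\bibitem{WW} S. Wang and X. Wang, \emph{Quantitative stability of optimal transport via regularization}, arXiv:2610.09640.
\end{thebibliography}

\end{document}
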